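# COOPERATIVE LINEAR MPC WITHOUT TERMINAL CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cooperative distributed MPC may be stopped after any number of iterations, but the known stability guarantees rely on a terminal constraint, a terminal penalty or an added stability constraint. This paper shows that, for linear plants under nominal state feedback, these devices can be dropped if the horizon is long enough. The controllers take proximal steps and pad the shifted trajectory with a zero state and a zero input. Suppose the stage cost is smooth and convex, and each subsystem is either stabilizable and unconstrained or stable and input constrained. Then $p$ iterations per sample give global exponential stability for every horizon $N\ge cp$, where $c$ depends only on local data. For a strongly convex cost with condition number $\kappa$, a horizon of order $\sqrt\kappa\ln 2\kappa$ works for all iteration counts. For such costs, a semiglobal result also covers unstable subsystems with local state and input constraints. Two examples show that the conventional warm start can fail at every horizon, and that the order $N\sim p$ is sharp for this algorithm when $p\le\sqrt\kappa$.

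**Keywords:** distributed MPC, plant-wide control, early termination, stabilizing horizon

## 1. INTRODUCTION

Large process plants are usually run by several model predictive controllers (MPCs), one for each unit. Cooperation lets these controllers approach centralized performance while remaining separate. A sampling interval leaves time for only a few exchanges, so stability must not depend on convergence of the iteration.

(Venkat *et al.*, 2004) introduced feasible cooperation based MPC. Their main result, Theorem 4, asserts asymptotic stability after any number of iterations for unconstrained linear plants with quadratic costs, provided the predicted terminal state is constrained to zero. (Stewart *et al.*, 2010) proved exponential stability with input constraints, using a terminal penalty and a terminal constraint on the unstable modes. (Necoara and Clipici, 2013) replaced the terminal constraint with a terminal penalty obtained by distributed synthesis, and (Conte *et al.*, 2016) constructed distributed terminal penalties and sets. Guarantees for an arbitrary iteration count follow the reasoning of (Scokaert *et al.*, 1999): terminal conditions make the warm start reduce the cost before any optimization is done.

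For problems solved to optimality, a long horizon can replace terminal conditions (Primbs and Nevistić, 2000; Grüne, 2009; Boccia *et al.*, 2014). The extensions to incomplete optimization add a safeguard. (Grüne and Pannek, 2010) and (Giselsson and Rantzer, 2014) iterate until a stopping test is passed, so the iteration count cannot be prescribed. (Liu *et al.*, 2025) add a coupled stability constraint on the last stage. (Grüne and Worthmann, 2012) use one sequential exchange per sample, but treat subsystems with separate objectives that are coupled through constraints.

The aim here is a cooperative scheme that is stable for a prescribed iteration count with no terminal constraint, terminal penalty, stability constraint, stopping test or feasible initial guess. To our knowledge, no such guarantee has been available. The price is a lower bound on the horizon. For smooth convex costs, and subsystems that are unconstrained and stabilizable or input constrained and stable, Theorem 3 gives a bound that is linear in the iteration count and does not involve the coupling terms of the cost. Theorem 5 treats unbounded iteration counts and general local convex constraints when the cost is strongly convex. Theorem 6 shows that the linear growth cannot be avoided by this scheme. All results concern the nominal plant under state feedback, and the proofs are collected in the Appendix.

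## 2. MODELING THE PLANT

**Interaction models.** In (Venkat *et al.*, 2004), input $j$ acts on subsystem $i$ through a state $x_{ij}$ with matrices $(A_{ij},B_{ij})$. Group these states by input, $z_{[j]}=(x_{1j},\dots,x_{Mj})$. The plant becomes

$$z_{[j]}(k+1)=A_jz_{[j]}(k)+B_ju_{[j]}(k),\qquad j=1,\dots,M, \tag{1}$$

and the interactions appear in the cost. From now on, subsystem $j$ means block $j$ of (1). The pair $y_{[j]}=(z_{[j]},u_{[j]})$ must lie in a closed convex set $\mathbb Y_j$ containing the origin. We write $z,u,y$ for the stacked vectors, $A,B$ for the block diagonal matrices, and $\mathbb Y=\prod_j\mathbb Y_j$.

**General models.** Every unconstrained stabilizable plant

$$x(k+1)=\tilde Ax(k)+\sum_j\tilde B_ju_{[j]}(k) \tag{2}$$

can be put in the form (1), even if several inputs act on the same unstable mode. Let $X_j$ be the sum of the reachable subspace of $(\tilde A,\tilde B_j)$ and the stable subspace of $\tilde A$. It is invariant under $\tilde A$, and the restriction $(A_j,B_j)$ of $(\tilde A,\tilde B_j)$ to $X_j$ is stabilizable. Stabilizability of (2) implies that the $X_j$ span the state space. Split $x(0)=\sum_jz_{[j]}(0)$, with $z_{[j]}(0)\in X_j$, by a fixed linear map. Then $x(k)=\sum_jz_{[j]}(k)$ for all $k$.

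## 3. PROBLEM FORMULATION AND ASSUMPTIONS

Each controller has a matrix $D_j>0$, block diagonal with respect to state and input. Inner products, gradients and operator norms refer to the norm $|y|^2=\sum_jy_{[j]}^TD_jy_{[j]}$, and $|z|=|(z,0)|$.

**Assumption 1.** The plant-wide stage cost $\ell$ is differentiable, $\ell(0)=0$, $\nabla\ell(0)=0$, and for some $\mu\in[0,1]$ and all $y,v$,

$$\tfrac\mu2|y-v|^2\le\ell(y)-\ell(v)-\langle\nabla\ell(v),y-v\rangle\le\tfrac12|y-v|^2 .$$

We set $\theta=1-\mu$ and, if $\mu>0$, $\kappa=1/\mu$. The upper inequality only fixes the scale of the $D_j$. Consider the usual quadratic cost, with Hessian $H>0$ and no state-input cross terms. By convexity, Assumption 1 holds with $\mu>0$ for $D_j=H_{jj}/w_j$, where the weights $w_j>0$ sum to one.

**Assumption 2.** For each $j$, either $(A_j,B_j)$ is stabilizable and subsystem $j$ is unconstrained, or $A_j$ is Schur stable and only $u_{[j]}$ is constrained.

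Let $K=\mathrm{diag}(K_j)$ be stabilizing, with $K_j=0$ in the second case. This gain is used only in the analysis. Define

$$F_sz=\big((A+BK)^sz,\;K(A+BK)^sz\big),\quad g_s=\|F_s\|,\quad \Gamma=\sum_{s\ge0}g_s,\quad b=\max\{1,\|[A\ B]\|\}. \tag{3}$$

Note that $\Gamma\ge1$. The maps in (3) are block diagonal, so each norm is a maximum over subsystems and is unchanged when a $D_j$ is multiplied by a scalar. If the local responses obey a common exponential bound and the local models a common norm bound, then $\Gamma$ and $b$ are bounded independently of $M$.

A *plan* is a sequence $\boldsymbol y=(y_0,\dots,y_{N-1})$ with $y_t=(z_t,u_t)$ and $\|\boldsymbol y\|^2=\sum_t|y_t|^2$. It is *feasible from* $z$ if $z_0=z$, $z_{t+1}=Az_t+Bu_t$ and $y_t\in\mathbb Y$ along the horizon. The set of such plans is a product $\mathcal Y(z)=\prod_j\mathcal Y_j(z_{[j]})$.

$\mathcal P^1$: **Centralized MPC**

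$$\Phi_N^*(z)=\min_{\boldsymbol y\in\mathcal Y(z)}\Phi(\boldsymbol y),\qquad \Phi(\boldsymbol y)=\sum_{t=0}^{N-1}\ell(y_t).$$

The corresponding infinite horizon value is denoted by $\Phi_\infty^*(z)$.

$\mathcal P_j^2$: **Proximal cooperative MPC**, at iteration $q$

$$\min_{\boldsymbol y_{[j]}\in\mathcal Y_j(z_{[j]})}\ \sum_{t=0}^{N-1}|y_{t,[j]}-r_{t,[j]}|^2,\qquad r_t=y_t^{q-1}-\nabla\ell(y_t^{q-1}).$$

Thus controller $j$ solves a tracking problem with its own model and constraints. The other controllers enter only through the reference $r$. Neither problem has a terminal condition.

## 4. PROXIMAL COOPERATIVE CONTROL

**Algorithm 1.** Given a plan $\boldsymbol y^0(0)$, not necessarily feasible, and integers $p_k\ge1$. At each time $k=0,1,\dots$:

1. For $q=1,\dots,p_k$, solve all $\mathcal P_j^2$ in parallel at the state $z(k)$, and exchange the solutions to form $\boldsymbol y^q(k)$.
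2. Set $\boldsymbol y(k)=\boldsymbol y^{p_k}(k)$ and apply its first input.
3. Set $\boldsymbol y^0(k+1)=(y_1(k),\dots,y_{N-1}(k),0)$.

Step 1 is the gradient projection method in the space of state and input trajectories. Suppose the cost is quadratic, $D_j=H_{jj}/w_j$, there are no inequality constraints, and the previous iterate is feasible. Then controller $j$ moves a fraction $w_j$ of the way to its plant-wide best response, as in (Stewart *et al.*, 2010).

Step 3 appends a zero *state* as well as a zero input, so the warm start generally violates the model. Zero padding was also used by (Jiang *et al.*, 2021), together with a terminal penalty and a sufficiently large iteration count. Section 6.1 shows why it matters here.

Behavior within one sample is described by a standard estimate (Beck and Teboulle, 2009).

**Lemma 1.** Let Assumption 1 hold and $\mathcal Y(z)\ne\emptyset$. For $q\ge1$ the iterates are feasible, their costs are non-increasing, and for every $\boldsymbol v\in\mathcal Y(z)$,

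$$\Phi(\boldsymbol y^q)\le\Phi(\boldsymbol v)+\frac{\theta^q\,\|\boldsymbol y^0-\boldsymbol v\|^2}{2(1+\theta+\dots+\theta^{q-1})}.$$

Hence $\Phi(\boldsymbol y^q)\to\Phi_N^*(z)$. If $\mu>0$ and $\boldsymbol y^0=0$, then $\Phi(\boldsymbol y^q)\le\Phi_N^*(z)/(1-\theta^q)$.

## 5. STABILITY WITHOUT TERMINAL CONDITIONS

Without terminal conditions the cost can rise from one sample to the next, so Lemma 1 does not imply stability. We need to limit how much of a plan's energy an iteration can move toward the end of the horizon.

Let $g$ be a nonnegative sequence with finite sum $\Gamma$. Call a feasible plan *$g$-recoverable* if from each of its states $z_t$ there is a feasible plan $\hat{\boldsymbol y}$ of length $N-t$ with $|\hat y_s|\le g_s|z_t|$. Under Assumption 2 every feasible plan has this property with $g$ from (3), by the choice $\hat y_s=F_sz_t$.

**Lemma 2.** Let Assumption 1 hold. Let one iteration take a plan $\boldsymbol v$ to a $g$-recoverable plan $\boldsymbol y$, and put $h_t=|y_t-r_t|$. For any weights $0=\chi_{-1}\le\chi_0\le\dots\le\chi_{N-1}$,

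$$\sum_t\chi_t^2\Big(|y_t|^2+\tfrac12h_t^2+2\ell(v_t)\Big)\le\sum_t\chi_t^2|v_t|^2+8\Gamma^2\sum_t(\chi_t-\chi_{t-1})^2|z_t|^2 .$$

To see how this helps, consider the weighted energy

$$W(\boldsymbol y)=\sum_te^{2t/T}|y_t|^2 .$$

Apart from a term in the current state, an iteration increases $W$ by a fraction of order $1/T^2$. The shift decreases it by a fraction of order $1/T$. One shift therefore offsets of order $T$ iterations. Exponential weights are a familiar tool in the sensitivity analysis of exact optimal controls (Grüne *et al.*, 2020). Here they are applied to the iterates.

**Theorem 3.** Consider Algorithm 1, and suppose that

- Assumptions 1 and 2 hold, with $\mu=0$ permitted;
- $1\le p_-\le p_k\le p_+$ for all $k$;
- $N\ge 36\,\Gamma^2p_+\big(5+\ln(b\,p_+/p_-)\big)+3$.

Let $T=18\Gamma^2p_+$. There is $\Lambda>1$, depending only on $\Gamma,b,p_-,p_+$, such that for every $z(0)$, every initial guess and every $k$,

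$$|z(k)|^2\le W(\boldsymbol y(k))\le\Lambda(1-1/\Lambda)^k\Big(T|z(0)|^2+2W(\boldsymbol y^0(0))\Big).$$

The closed loop is thus globally exponentially stable. For a constant count $p$, the condition reads $N\ge36\Gamma^2(5+\ln b)\,p+3$. Neither the horizon bound nor the rate depends on which cost satisfying Assumption 1 is used. Because $\mu=0$ is permitted, the special structure of (1) can also be removed.

**Corollary 4.** Let (2) be stabilizable and unconstrained, with a positive semidefinite quadratic stage cost in $(x,u)$. Apply Algorithm 1 to the splitting of Section 2, with each $D_j$ a sufficiently large multiple of the identity, a zero initial guess and $p_k\equiv p$. There is a constant $c$, independent of the cost and of $p$, such that $x(k)$ decays exponentially from every $x(0)$ whenever $N\ge cp$. For each fixed state and horizon, the cost of the iterates converges to the centralized optimum for (2) as $q\to\infty$.

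For strongly convex costs, one horizon serves all iteration counts, and constraints may be placed on unstable subsystems.

**Theorem 5.** Consider Algorithm 1, and suppose that

- Assumption 1 holds with $\mu>0$;
- $\boldsymbol y^0(0)=0$, and the counts $p_k\ge1$ are arbitrary.

(a) Let Assumption 2 hold, $T=4\Gamma\sqrt\kappa$ and $N\ge1+3T\ln(bT)$. Then for every $z(0)$,

$$|z(k)|^2\le T^7(1-T^{-5})^k|z(0)|^2, \tag{4}$$

$$\sum_{k\ge0}\ell(z(k),u(k))\le\frac{\Phi_\infty^*(z(0))}{1-\theta^{p_0}}+b^2T^7e^{-2(N-1)/T}|z(0)|^2 . \tag{5}$$

(b) In place of Assumption 2, let each $(A_j,B_j)$ be stabilizable and let each $\mathbb Y_j$ contain the origin in its interior. For every $E>0$ there are $T$ and $N_E$, independent of the $p_k$, with the following property. If $N\ge N_E$ and $\Phi_\infty^*(z(0))\le E$, then every local problem is feasible at every time, and (4) and (5) hold.

As $E$ grows, the sets in (b) exhaust the states that can be steered to the origin, even asymptotically, within the constraints. By (5), the closed-loop cost approaches the infinite horizon plant-wide optimum exponentially in $p_0$ and $N$.

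## 6. EXAMPLES

Both examples have two unconstrained scalar subsystems and a positive definite quadratic cost. The first concerns the warm start and the second the horizon.

### 6.1 Example 1

Let $z_{[j]}(k+1)=3z_{[j]}(k)+u_{[j]}(k)$, with cost $\frac12\sum_j(z_{[j]}^2+u_{[j]}^2)$, $D_j=2I$ and $p_k\equiv1$. By Theorem 3, Algorithm 1 is stable for all large $N$.

Now replace step 3 by the conventional warm start: shift the inputs, append a zero input and simulate the model. Start from zero inputs. The warm start is feasible, so the iteration averages it with the optimal plan. Let the optimal inputs of one subsystem be $\gamma_tz$. With $z(k)=0$ for $k<0$, the applied input is

$$u(k)=\sum_{t<N}2^{-t-1}\gamma_t\,z(k-t).$$

Comparison with deadbeat control gives $\sum\gamma_t^2\le9$, and hence $|\sum2^{-t-1}\gamma_t|\le\sqrt3$. The characteristic function $\rho-3-\sum2^{-t-1}\gamma_t\rho^{-t}$ is negative at $\rho=1$ and positive for large $\rho$. It has a root $\rho>1$, so this loop is unstable for *every* horizon.

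### 6.2 Example 2

Let $z_{[j]}(k+1)=u_{[j]}(k)$, $D_j=I$, $\zeta=1+1/N$, and

$$\ell(y)=\tfrac12|y|^2-\frac{\theta}{2(1+\zeta^2)}\Big[(z_{[1]}+\zeta u_{[2]})^2+(z_{[2]}+\zeta u_{[1]})^2\Big],\qquad\theta=1-1/\kappa .$$

The Hessian has eigenvalues $1$ and $1/\kappa$. Assumptions 1 and 2 hold, and $K=0$ gives $\Gamma=b=1$.

**Theorem 6.** There is an absolute constant $C_0\ge2$ such that, if $N\ge C_0$ and $\min\{p,\sqrt\kappa\}\ge C_0N$, then Algorithm 1 with $p_k\equiv p$ and a zero initial guess diverges on this plant from $z(0)=(1,1)$. Centralized MPC with horizon $N$ also diverges.

If in addition $N\ge183$, Theorem 3 shows that *one* iteration per sample stabilizes the same plant with the same cost and horizon. Further iteration can therefore destroy stability.

To combine the bounds, fix upper limits, at least one, on $\Gamma$ and $b$. Consider all problems within these limits that satisfy Assumptions 1 and 2 with $\mu=1/\kappa$. Let $N^*(p,\kappa)$ be the least positive integer such that Algorithm 1, with $p_k\equiv p$ and a zero initial guess, drives every initial state of every such problem to zero for all $N\ge N^*$. Theorems 3, 5 and 6 give

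$$c_1\min\{p,\sqrt\kappa\}\le N^*(p,\kappa)\le c_2\min\{p,\sqrt\kappa\ln2\kappa\},$$

with $c_1,c_2>0$ independent of $p$ and $\kappa$. For the lower bound, take $N=\lfloor\min\{p,\sqrt\kappa\}/C_0\rfloor$ if this is at least $C_0$, and use $N^*\ge1$ otherwise. Thus $N^*$ has exact order $p$ when $p\le\sqrt\kappa$. For larger $p$, a gap of at most a logarithmic factor remains.

## 7. CONCLUSIONS

Under Assumptions 1 and 2, proximal cooperative MPC with a zero-padded warm start needs no terminal conditions. A horizon proportional to a fixed iteration count gives global exponential stability, and this order is sharp for the algorithm in the worst case over costs. With a strongly convex cost, one horizon serves every iteration count, and local state and input constraints are handled semiglobally. The numerical constants are conservative. Hard constraints that couple different blocks of (1), output feedback and model error are not treated.

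## APPENDIX: PROOFS

### A.1 Proof of Lemma 1

The plan $\boldsymbol y^q$ minimizes over $\mathcal Y(z)$ the 1-strongly convex function

$$f(\boldsymbol v)=\Phi(\boldsymbol y^{q-1})+\langle\nabla\Phi(\boldsymbol y^{q-1}),\boldsymbol v-\boldsymbol y^{q-1}\rangle+\tfrac12\|\boldsymbol v-\boldsymbol y^{q-1}\|^2 .$$

Assumption 1 gives $\Phi(\boldsymbol v)\le f(\boldsymbol v)\le\Phi(\boldsymbol v)+\frac\theta2\|\boldsymbol v-\boldsymbol y^{q-1}\|^2$. Hence, for feasible $\boldsymbol v$,

$$\Phi(\boldsymbol y^q)-\Phi(\boldsymbol v)+\tfrac12\|\boldsymbol y^q-\boldsymbol v\|^2\le\tfrac\theta2\|\boldsymbol y^{q-1}-\boldsymbol v\|^2 .$$

Taking $\boldsymbol v=\boldsymbol y^{q-1}$ for $q\ge2$ proves monotonicity. Multiply the inequality for iteration $i$ by $\theta^{q-i}$, sum over $i\le q$, and use monotonicity to obtain the stated bound. The last claim follows from $\|\boldsymbol v\|^2\le2\Phi(\boldsymbol v)/\mu$. ∎

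### A.2 Proof of Lemma 2

With $c=\nabla\ell(v_t)$, Assumption 1 gives $\ell(v_t)+\langle c,c-v_t\rangle\le\ell(c)\le\frac12|c|^2$. Therefore

$$|r_t|^2\le|v_t|^2-2\ell(v_t). \tag{6}$$

Put $\lambda_t=\sum_{s\ge t}g_{s-t}h_s$. Since $\chi$ is non-decreasing, $\chi_t\lambda_t\le\sum_{s\ge t}g_{s-t}\chi_sh_s$. Young's convolution inequality gives

$$\sum_t\chi_t^2\lambda_t^2\le\Gamma^2\sum_t\chi_t^2h_t^2 . \tag{7}$$

As $\boldsymbol y$ is the projection of $\boldsymbol r$ on $\mathcal Y(z)$,

$$\sum_s\langle y_s-r_s,y_s-y'_s\rangle\le0\quad\text{for all }\boldsymbol y'\in\mathcal Y(z). \tag{8}$$

Let $\boldsymbol y'$ follow $\boldsymbol y$ before stage $t$, and the recovery plan from $z_t$ afterwards. This yields $\sum_{s\ge t}\langle y_s-r_s,y_s\rangle\le|z_t|\lambda_t$. Multiply by $2(\chi_t^2-\chi_{t-1}^2)$, which is at most $4\chi_t(\chi_t-\chi_{t-1})$, and sum over $t$:

$$\begin{aligned}\sum_t\chi_t^2\big(|y_t|^2-|r_t|^2+h_t^2\big)&\le4\sum_t(\chi_t-\chi_{t-1})|z_t|\,\chi_t\lambda_t\\&\le8\Gamma^2\sum_t(\chi_t-\chi_{t-1})^2|z_t|^2+\frac1{2\Gamma^2}\sum_t\chi_t^2\lambda_t^2 .\end{aligned}$$

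Now apply (6) and (7). ∎

For $\chi_t=e^{t/T}$ we have $\chi_0-\chi_{-1}=1$, and $\chi_t-\chi_{t-1}\le\chi_t/T$ for $t\ge1$. Since $2\ell(v_t)\ge\mu|v_t|^2$, the lemma gives

$$(1-8\Gamma^2/T^2)\,W(\boldsymbol y^q)\le\theta\,W(\boldsymbol y^{q-1})+8\Gamma^2|z|^2 . \tag{9}$$

### A.3 Proofs of Theorem 3 and Corollary 4

Let $n=\lceil T(5+\ln(bp_+/p_-))\rceil$. Then $T\ge18$, $n\ge5T$ and $N\ge2n+1$. Write $W_k=W(\boldsymbol y(k))$ and $\Delta_t^q=y_t^q-y_t^{q-1}$, and let $h_t^q$ be the residual of Lemma 2 at iteration $q$. The argument $k$ is omitted when it is clear.

Fix $\bar k\ge1$. Let $\sum_{k,q}$ run over $1\le k\le\bar k$ and $1\le q\le p_k$, and define the finite quantities

$$a_t=\sum_{k,q}\frac{|y_t^q|^2}{p_k},\qquad a=\max_{t<T}a_t,$$

$$X=\sum_{k,q}\sum_{t\ge n}\big((h_t^q)^2+\ell(y_t^{q-1})\big),\qquad Z=\sum_{k,q}\sum_{t<n}|\Delta_t^q|^2 .$$

We bound $X$ by $a$, then $Z$ by $X$, and finally $a$ by $Z$.

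Give stage $t$ of iterate $q$ the position $\tau_t^q=t+1-q/p_k\in[t,t+1]$. The entries retained in step 3 of the algorithm keep their positions.

**Step 1: energy estimate.** Let $\chi(\tau)=e^{\tau/T}-1$ and $Y^q=\sum_t\chi(\tau_t^q)^2|y_t^q|^2$. Then $Y^0(k+1)=Y^{p_k}(k)$ and $Y^0(1)\le W_0$.

Apply Lemma 2 with $\chi_t=\chi(\tau_t^{q-1})$. Here $\chi_t-\chi_{t-1}\le e^{(t+1)/T}/T$ for all $t\ge0$, and $8e^{2/T}\le9$. The last term of the lemma is thus at most

$$9\Gamma^2T^{-2}W(\boldsymbol y^q)\le W(\boldsymbol y^q)/(2p_kT).$$

Next, $(\chi^2)'$ is increasing on $[0,\infty)$, so

$$\chi(\tau_t^{q-1})^2-\chi(\tau_t^q)^2\ge\frac{2(e^{2t/T}-e^{t/T})}{p_kT}\ge\frac{e^{2t/T}-8\cdot\mathbf 1_{\{t<T\}}}{p_kT}.$$

Together these give

$$Y^q+\frac{W(\boldsymbol y^q)}{2p_kT}+\frac{\chi(n)^2}2\sum_{t\ge n}\big((h_t^q)^2+\ell(y_t^{q-1})\big)\le Y^{q-1}+\frac8{p_kT}\sum_{t<T}|y_t^q|^2 .$$

Sum over $k,q$, and use $8\lceil T\rceil\le9T$ and $\chi(n)\ge\frac12e^{n/T}$:

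$$\frac1{2T}\sum_te^{2t/T}a_t+\frac18e^{2n/T}X\le W_0+9a. \tag{10}$$

**Step 2: cost estimate.** Fix $k\ge1$ and $q$, and write $\boldsymbol y=\boldsymbol y^q$, $\boldsymbol v=\boldsymbol y^{q-1}$. The first $N-1$ stages of $\boldsymbol v$ are feasible from $z(k)$, even when $q=1$. For $1\le t\le N-1$, put $d=-[A\ B]\Delta_{t-1}$ and

$$y'_s=v_s\ \ (s<t),\qquad y'_s=y_s+F_{s-t}\,d\ \ (s\ge t).$$

This plan satisfies the model. It also satisfies the constraints, because $K_j=0$ for the constrained subsystems. By (8),

$$\sum_{s<t}\langle y_s-r_s,\Delta_s\rangle\le b|\Delta_{t-1}|\lambda_t . \tag{11}$$

Since $y_s-r_s=\Delta_s+\nabla\ell(v_s)$, Assumption 1 shows that each summand is at least $\ell(y_s)-\ell(v_s)+\frac12|\Delta_s|^2$.

We remove the end of the horizon with a cutoff, as in Caccioppoli's inequality. Let $\xi(\tau)$ equal $1$ for $\tau\le n$ and $0$ for $\tau\ge2n$, and be linear in between. Put $\xi_t=\xi(\tau_t^q)$, so that $\xi_{N-1}=0$. The number $\xi_{t-1}^2-\xi_t^2$ lies in $[0,2\xi_{t-1}/n]$ and vanishes for $t<n$. Multiply (11) by it and sum over $t$:

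$$\begin{aligned}\sum_s\xi_s^2\big(\ell(y_s)-\ell(v_s)+\tfrac12|\Delta_s|^2\big)&\le\frac{2b}n\sum_{t\ge n}\xi_{t-1}|\Delta_{t-1}|\lambda_t\\&\le\frac14\sum_s\xi_s^2|\Delta_s|^2+\frac{4b^2\Gamma^2}{n^2}\sum_{t\ge n}h_t^2 .\end{aligned}$$

The last step uses (7) with $\chi_t=\mathbf 1_{\{t\ge n\}}$.

Let $U^q=\sum_t\xi(\tau_t^q)^2\ell(y_t^q)$. From iterate $q-1$ to iterate $q$, each weight rises by at most $2/(np_-)$, and the weights with $t<n$ stay equal to one. Hence

$$U^q+\frac14\sum_{t<n}|\Delta_t^q|^2\le U^{q-1}+\frac2{np_-}\sum_{t\ge n}\ell(y_t^{q-1})+\frac{4b^2\Gamma^2}{n^2}\sum_{t\ge n}(h_t^q)^2 .$$

Also $U^0(k+1)\le U^{p_k}(k)$ and $U^0(1)\le\frac12W_0$. Summing, and using $n\ge16\Gamma^2p_-$ and $b\ge1$, we obtain

$$Z\le2W_0+\frac{9b^2}{np_-}X. \tag{12}$$

**Step 3: closing the estimates.** The interval $[n/2,n)$ contains at least $T$ integers. By (10), one of them, $t'$, satisfies

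$$a_{t'}\le2e^{-n/T}(W_0+9a).$$

Fix $t<T$ and put $m=t'-t>0$. If $k>m$, compare $y_t^q(k)$ with any $y_{t'}^{q'}(k-m)$, $1\le q'\le p_{k-m}$. If $k\le m$, compare it with $y_{k+t}(0)$. In both cases the difference is a sum of at most $np_+$ increments $\Delta$. All of them occur in $Z$ and refer to the same absolute time $k+t$, so different $k$ use different increments. Apply the Cauchy–Schwarz inequality, average over $q$ and $q'$, and sum over $k$:

$$a_t\le2a_{t'}+2W_0+2np_+Z .$$

With (10) and (12), this gives

$$a\le(2+4np_+)W_0+\Big[4e^{-n/T}+144\,b^2\frac{p_+}{p_-}e^{-2n/T}\Big](W_0+9a).$$

By the choice of $n$, the bracket is at most $4e^{-5}+144e^{-10}<1/18$. Thus $a\le9np_+W_0$. Using (10) again,

$$\sum_{k=0}^{\bar k}W_k\le W_0+p_+\sum_te^{2t/T}a_t\le\Lambda W_0,\qquad\Lambda=165\,nTp_+^2 .$$

**Step 4: exponential decay.** The index $\bar k$ was arbitrary, and the argument can be started at any time. Hence $S_k=\sum_{i\ge k}W_i\le\Lambda W_k$, and $S_{k+1}=S_k-W_k\le(1-1/\Lambda)S_k$. It follows that $W_k\le\Lambda(1-1/\Lambda)^kW_0$.

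Finally, $8\Gamma^2/T^2\le1/(2p_+)$, so $(1-8\Gamma^2/T^2)^{p_+}\ge\frac12$. Iterating (9) at time zero gives $W_0\le2W(\boldsymbol y^0(0))+T|z(0)|^2$. This proves Theorem 3.

For Corollary 4, substitute $x=\sum_jz_{[j]}$ in the cost. The result is a convex quadratic in $y$, so Assumption 1 holds with $\mu=0$ once the multiples of the identity are large enough. These multiples do not affect $\Gamma$ or $b$. Problem $\mathcal P^1$ assigns to each input sequence the same cost as the centralized problem for (2). Apply Theorem 3 and Lemma 1. ∎

### A.4 Proof of Theorem 5

**(a)** Now $8\Gamma^2/T^2=\mu/2$. Inequality (9) bounds $W(\boldsymbol y^q)$ by a convex combination of $W(\boldsymbol y^{q-1})$ and $T^2|z|^2$. The shift multiplies $W$ by at most $e^{-2/T}\le1-1/T$. With $W_k=W(\boldsymbol y(k))$, it follows that

$$W_0\le T^2|z(0)|^2,\qquad W_k\le(1-1/T)W_{k-1}+T^2|z(k)|^2 . \tag{13}$$

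Let $\boldsymbol v$ be $\boldsymbol y^0(k+1)$ with its last stage replaced by $([A\ B]y_{N-1}(k),0)$. This plan is feasible from $z(k+1)$, and the new stage has norm at most $b|y_{N-1}(k)|$. Lemma 1 gives, for every $q\ge1$,

$$\Phi(\boldsymbol y^q(k+1))\le\Phi(\boldsymbol y(k))-\ell(y_0(k))+b^2|y_{N-1}(k)|^2 . \tag{14}$$

Put $S=\sum_{k=0}^{\bar k}W_k$ and $\eta=e^{-2(N-1)/T}\le(bT)^{-6}$, so that $|y_{N-1}(k)|^2\le\eta W_k$. Sum (14) over $k<\bar k$, and use $\ell(y_0(\bar k))\le\Phi(\boldsymbol y(\bar k))$:

$$\frac\mu2\sum_{k\le\bar k}|z(k)|^2\le\sum_{k\le\bar k}\ell(y_0(k))\le\Phi(\boldsymbol y(0))+b^2\eta S. \tag{15}$$

Next sum (13), and use (15), $\Phi(\boldsymbol y(0))\le\frac12W_0$ and $\kappa\le T^2/16$:

$$S\le TW_0+T^3\sum_{k\le\bar k}|z(k)|^2\le\Big(T+\frac{T^5}{16}\Big)W_0+\frac{T^5b^2\eta}8\,S .$$

As $T\ge4$, the last coefficient is at most $1/32$. Therefore

$$S\le T^5W_0\le T^7|z(0)|^2. \tag{16}$$

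The first inequality of (16) holds from any starting time, so Step 4 of A.3, with $\Lambda=T^5$, gives (4). Inequality (5) follows from (15), (16), Lemma 1 and $\Phi_N^*\le\Phi_\infty^*$.

**(b)** Choose $\varepsilon>0$ with $\{|y|\le\varepsilon\}\subset\mathbb Y$. Take any block diagonal stabilizing $K$, with $F_s$ and $g_s$ as in (3), and set $\varrho=\varepsilon/\sum_sg_s$. The response $(F_sz)$ is feasible whenever $|z|\le\varrho$.

We count the stages outside this ball, a device used in (Boccia *et al.*, 2014). A feasible plan of cost at most $\kappa E+1$ has norm at most $\nu=\sqrt{2\kappa(\kappa E+1)}$. It therefore has at most $m=\lfloor\nu^2/\varrho^2\rfloor$ stages with $|z_t|>\varrho$. From any stage, follow the plan until its state is in the ball or the horizon ends, and apply $K$ afterwards. If the starting state $z_t$ is outside the ball, the stages followed have norm at most $(\nu/\varrho)|z_t|$, and the state at the switch has norm at most $|z_t|$. Hence the plan is $\tilde g$-recoverable with

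$$\tilde g_s=(\nu/\varrho)\mathbf 1_{\{s<m\}}+\sum_{i=0}^{\min\{m,s\}}g_{s-i}.$$

Set $\Gamma=\sum_s\tilde g_s$ and $T=4\Gamma\sqrt\kappa$. Choose $N_E\ge1+3T\ln(bT)$ so that $2\kappa Eb^2T^7\eta\le\min\{1,\varepsilon^2\}$ for all $N\ge N_E$.

We prove by induction on $\bar k$ that all iterates with $q\ge1$ up to time $\bar k$ exist and cost at most $\kappa E+1$, and that (14) holds for $k<\bar k$. At time zero the problem is feasible, and Lemma 1 bounds the costs by $\kappa E$.

Assume the claim for $\bar k$. Then (13) holds up to time $\bar k$, and so does (16). Since $|z(0)|^2\le2\kappa E$,

$$b^2\sum_{k\le\bar k}|y_{N-1}(k)|^2\le b^2\eta S\le\min\{1,\varepsilon^2\}.$$

For $k=\bar k$, the last stage of $\boldsymbol v$ thus lies in $\mathbb Y$. The problem at time $\bar k+1$ is therefore feasible, and (14) holds for $k=\bar k$. Summing (14) bounds the new costs by $\kappa E+1$, which completes the induction. Now (13) and (14) hold at all times, and the proof of (a) applies. ∎

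### A.5 Proof of Theorem 6

Notation here is local, and $C$ denotes absolute constants. The hypotheses imply $N\ge2$, $p\ge N+1$ and $\mu\le N^{-2}$.

**Step 1: the iteration.** By symmetry both controllers hold the same plan. For one controller, $r_t=\theta\Pi y_t^{q-1}$, where $\Pi$ is the orthogonal projection of $\mathbb R^2$ on the line through $(1,\zeta)$. A feasible plan from the state $x$ has stages $(s_t,s_{t+1})$, with $s_0=x$ and $s=(s_1,\dots,s_N)$.

For $1\le t<N$, an iteration sets $s_t$ to the mean of the input entry of $r_{t-1}$ and the state entry of $r_t$. It sets $s_N$ to the input entry of $r_{N-1}$. On feasible plans this is the map

$$s\mapsto Js+\beta x\delta,\qquad\beta=\frac{\theta\zeta}{2(1+\zeta^2)},\qquad\delta=(1,0,\dots,0).$$

The matrix $J$ is tridiagonal, with positive entries on its three diagonals. It is the compression of $\theta\Pi$ to the feasible plans with $s_0=0$. It is therefore self-adjoint, with spectrum in $[0,\theta]$, for the inner product $(v,w)=2\sum_{t<N}v_tw_t+v_Nw_N$.

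For $v\in\mathbb R^N$, put $v_0=0$ and $(Lv)_t=v_{t+1}-\zeta v_t$ for $0\le t<N$. Then

$$\mathcal E(v):=(v,(I-J)v)=\mu(v,v)+\frac{\theta}{1+\zeta^2}\sum_t(Lv)_t^2 .$$

Since $\zeta^N\le e$, we have $\max_t|v_t|\le e\sum_t|(Lv)_t|$. Also $v_{t+1}-v_t=(Lv)_t+v_t/N$. Hence

$$\max_t|v_t|+\sum_t|v_{t+1}-v_t|\le C\sqrt{N\mathcal E(v)}. \tag{17}$$

Let $m_t=\zeta^t$ and $G=(I-J)^{-1}$, which is entrywise nonnegative. The stages of the plan $m$ from $x=1$ are fixed by $\Pi$, so $Jm+\beta\delta=\theta m$. The centralized plan from $x=1$ is the fixed point of the iteration,

$$s^*=\beta G\delta=m-\mu Gm .$$

In particular, $0\le G\delta\le C$ entrywise. Thus

$$s_1^*=\zeta-\tfrac\mu2(G\delta,m)\ge1+1/N-C\mu N,$$

which exceeds one for large $C_0$. Centralized MPC multiplies the state by $s_1^*$ at each step, so it diverges.

**Step 2: a comparison plan.** Let $\Psi(x,s)$ be the result of $p$ iterations at the state $x$ from the warm start

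$$(x,s_2),(s_2,s_3),\dots,(s_{N-1},s_N),(0,0).$$

The map $\Psi$ is linear with nonnegative coefficients, and the closed loop is $s(k+1)=\Psi(s_1(k),s(k))$. Because $\Pi(s_N,-s_N/\zeta)=0$, this warm start produces the same iterates as the feasible plan $\sigma(s)=(s_2,\dots,s_N,-s_N/\zeta)$. Hence

$$\Psi(1,s)=s^*+J^p(\sigma(s)-s^*).$$

If $0\le s\le m$, the warm start for $\Psi(1,s/\zeta)$ is dominated by the plan $m$, and so are all its iterates. By Brouwer's theorem there is $s$ with $0\le s\le m$ and $s=\Psi(1,s/\zeta)$. Put $f=\sigma(s)/\zeta-s$ and $R=\sum_{i\ge1}J^{ip}$. Then $s-s^*=Rf$, and

$$d:=s-m=Rf-\mu Gm .$$

Moreover, $f_t=s_{t+1}/\zeta-s_t=(Ld)_t/\zeta$ for $1\le t<N$, and $|f_N|\le C$.

**Step 3: the first entry of $s$ exceeds one.** Summation by parts, together with $0\le s_t\le e$, $1-1/\zeta\le1/N$ and (17), gives $|(f,v)|\le C\sqrt{N\mathcal E(v)}$. Taking $v=Gf$ yields $\mathcal E(Gf)\le CN$. In the same way, $|(m,v)|\le CN\sqrt{N\mathcal E(v)}$ yields $\mathcal E(\mu Gm)\le C\mu^2N^3\le C/N$.

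For $0\le\lambda<1$,

$$\frac{\lambda^p}{1-\lambda^p}\le\frac1{p(1-\lambda)}. \tag{18}$$

By the spectral theorem,

$$\mathcal E(Rf)\le\frac{\mathcal E(Gf)}{p^2}\le\frac CN,\qquad(R\delta,R\delta)\le\frac{(G\delta,G\delta)}{p^2}\le\frac{CN}{p^2}.$$

Thus $\mathcal E(d)\le C/N$, and so $\sum_{t<N}f_t^2\le C/N$. In the identity $2d_1=(R\delta,f)-\mu(G\delta,m)$, apply the Cauchy–Schwarz inequality to the entries $t<N$ of the first term:

$$|d_1|\le C\big(1/p+(R\delta)_N+\mu N\big). \tag{19}$$

To bound $(R\delta)_N$ we use the factorization familiar from passage times of birth and death chains (Keilson, 1971). Let $c_q=(J^q\delta)_N$. Let $\lambda_i\ge0$ be the eigenvalues of $J$, and $\lambda$ the largest. Cramer's rule gives

$$\sum_{q\ge0}c_q\omega^q=\omega^{N-1}\prod_{t<N}J_{t+1,t}\Big/\prod_i(1-\lambda_i\omega).$$

This series still has nonnegative coefficients after multiplication by $1-\lambda\omega$, so $c_{q+1}\ge\lambda c_q$. Consequently,

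$$(1+\lambda+\dots+\lambda^{p-1})(R\delta)_N\le\sum_qc_q=(G\delta)_N\le C.$$

By (18), $(R\delta)_N\le C(1-\lambda+1/p)$. The test vector $v_t=t$ has $0\le(Lv)_t\le1$ and $(v,v)\ge N^3/3$. Hence $1-\lambda\le\mathcal E(v)/(v,v)\le4/N^2$. Now (19) gives

$$s_1\ge1+\frac1N-C\Big(\frac1p+\frac1{N^2}+\mu N\Big)>1$$

when $C_0$ is large enough.

**Step 4: divergence.** Since $s_1\le\zeta$,

$$\Psi(s_1,s)\ge\Psi(s_1,s_1s/\zeta)=s_1\Psi(1,s/\zeta)=s_1s .$$

From the zero guess, $s(0)=\beta\sum_{q=0}^{p-2}J^q\delta$. All its entries are positive because $p\ge N+1$. Choose $c>0$ with $s(0)\ge cs$. Monotonicity gives $s(k)\ge c\,s_1^k\,s$, and therefore $z_{[j]}(k+1)=s_1(k)\to\infty$. ∎

## REFERENCES

Beck, A. and M. Teboulle (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* **2**, 183–202.

Boccia, A., L. Grüne and K. Worthmann (2014). Stability and feasibility of state constrained MPC without stabilizing terminal constraints. *Syst. Control Lett.* **72**, 14–21.

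Conte, C., C.N. Jones, M. Morari and M.N. Zeilinger (2016). Distributed synthesis and stability of cooperative distributed model predictive control for linear systems. *Automatica* **69**, 117–125.

Giselsson, P. and A. Rantzer (2014). On feasibility, stability and performance in distributed model predictive control. *IEEE Trans. Autom. Control* **59**, 1031–1036.

Grüne, L. (2009). Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems. *SIAM J. Control Optim.* **48**, 1206–1228.

Grüne, L. and J. Pannek (2010). Analysis of unconstrained NMPC schemes with incomplete optimization. *IFAC Proc. Volumes* **43**(14), 238–243.

Grüne, L., M. Schaller and A. Schiela (2020). Exponential sensitivity and turnpike analysis for linear quadratic optimal control of general evolution equations. *J. Differential Equations* **268**, 7311–7341.

Grüne, L. and K. Worthmann (2012). A distributed NMPC scheme without stabilizing terminal constraints. In: *Distributed Decision Making and Control*. Springer.

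Jiang, Y., J. Oravec, B. Houska and M. Kvasnica (2021). Parallel MPC for linear systems with input constraints. *IEEE Trans. Autom. Control* **66**, 3401–3408.

Keilson, J. (1971). Log-concavity and log-convexity in passage time densities of diffusion and birth-death processes. *J. Appl. Probab.* **8**, 391–398.

Liu, X., D.V. Dimarogonas, C. Liu, A. Dabiri and B. De Schutter (2025). Distributed model predictive control without terminal cost under inexact distributed optimization. arXiv:2504.15768.

Necoara, I. and D. Clipici (2013). Efficient parallel coordinate descent algorithm for convex optimization problems with separable constraints: application to distributed MPC. *J. Proc. Control* **23**, 243–253.

Primbs, J.A. and V. Nevistić (2000). Feasibility and stability of constrained finite receding horizon control. *Automatica* **36**, 965–971.

Scokaert, P.O.M., D.Q. Mayne and J.B. Rawlings (1999). Suboptimal model predictive control (feasibility implies stability). *IEEE Trans. Autom. Control* **44**, 648–654.

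Stewart, B.T., A.N. Venkat, J.B. Rawlings, S.J. Wright and G. Pannocchia (2010). Cooperative distributed model predictive control. *Syst. Control Lett.* **59**, 460–469.

Venkat, A.N., J.B. Rawlings and S.J. Wright (2004). Plant-wide optimal control with decentralized MPC. In: *Proc. 7th IFAC Symposium on Dynamics and Control of Process Systems (DYCOPS)*.
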